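# Which convex feature selectors can be trusted in polynomial time? Two dichotomies for semialgebraic losses and norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastounis, Cucker and Hansen showed that LASSO supports can be computed from inexact data by an algorithm that never errs and whose cost is polynomial in the problem size and the logarithm of a condition number. We determine which other convex estimators have such an algorithm. We treat every estimator built from a non-constant, non-negative, convex semialgebraic loss $\ell$, summed over observations, and a semialgebraic norm $\varphi$, summed over groups. Assume $\mathrm P\ne\mathrm{NP}$. For disjoint groups, an algorithm exists if and only if $\ell$ is differentiable *or* $\varphi$ is polyhedral. For groups given by arbitrary linear maps, one exists over every real number field if and only if $\ell$ is differentiable *and* $\varphi$ is $C^1$, away from the origin, on each closed chamber of some hyperplane arrangement. The algorithms need no complexity assumption. They cover the overlapping group LASSO, isotropic total variation and sum-of-norms clustering, and they extend to the logistic loss. The hard cases include least absolute deviations with a generalised LASSO penalty, although this is a linear program.

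## 1. Introduction

Sparse estimators are often used for the list of features that they select. A numerical solver, however, returns an approximate minimiser of an approximately known problem, and no fixed threshold separates small coefficients from zero ones. Bastounis, Cucker and Hansen [1] asked which classical methods can be implemented so that their output is never wrong. They settled the case of the LASSO.

Their algorithm solves rounded instances exactly, using the fact that the LASSO is a rational quadratic program. This step is not available for the group LASSO, isotropic total variation or logistic regression, whose minimisers are typically irrational. One might expect the obstacle to be technical, and convexity to be enough. We show that convexity is not enough, and we locate the boundary within the following family.

**Definition 1.1.** Fix a *loss*, meaning a non-constant convex function $\ell:\mathbb R\to[0,\infty)$, and a norm $\varphi$ on $\mathbb R^d$. A *structure* is a list $D=(D_1,\dots,D_G)$ of $d\times N$ matrices, one for each *group*. For an input $\iota=(y,A)\in\mathbb R^m\times\mathbb R^{m\times N}$, put
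$$
F_\iota(x)=f(Ax-y)+R(x),\qquad f(z)=\sum_{i=1}^m\ell(z_i),\qquad R(x)=\sum_{g=1}^G\varphi(D_gx).
$$
Let $\mathsf{Sol}(\iota)=\operatorname{argmin}F_\iota$ and $\mathsf{supp}(x)=\{g: D_gx\neq0\}$. The *feature selection problem* is to find an element of
$$
\Xi(\iota)=\{\mathsf{supp}(x):x\in\mathsf{Sol}(\iota)\}.
$$
The structure is *disjoint* if $x=(x_1,\dots,x_G)\in(\mathbb R^d)^G$ and $D_gx=\lambda x_g$ for a rational $\lambda>0$.

The LASSO is the disjoint case with $\ell(z)=z^2$ and $\varphi=|\cdot|$. General structures describe overlapping groups, jumps between neighbouring pixels and differences between cluster centres.

**Remark 1.2 (Inexact input).** The structure is chosen by the user and is known exactly. As in [1], the algorithm can read $\iota$ to any finite precision that it requests. It is *trustworthy* if, whenever it halts, its output lies in $\Xi(\iota)$.

This paper is about the following question.

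> *For which losses and norms can the selected features be computed by an algorithm that is both trustworthy and efficient?*

### 1.1. Condition and efficiency

The precision needed grows as the input approaches a change of support. The condition number $\mathscr C(\iota)$ is the reciprocal of the distance to such a change, or to an input whose solution set is empty or unbounded (Definition 6.1). For the LASSO it is the condition number of [1].

We call an algorithm *efficient* if it halts whenever $\mathscr C(\iota)<\infty$, in time polynomial in the size of the problem and in $\log(2+\mathscr C(\iota))$.

### 1.2. Two kinds of barrier

The impossibility results of [1,3] belong to the theory of generalised hardness of approximation. They concern information: near an ill-posed input, finitely many digits do not determine the answer.

The barrier found here is computational. On the inputs that we construct, polynomially many digits determine the answer, but recognising that they do is as hard as refuting an instance of an NP-complete problem.

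## 2. Main results

Throughout, *semialgebraic* means definable by polynomial inequalities with rational coefficients. A *real number field* is a finite extension of $\mathbb Q$ inside $\mathbb R$.

**Definition 2.1.** Let $\mathcal N$ be a finite, possibly empty, set of non-zero linear forms on $\mathbb R^d$. Its *chambers* are the non-empty sets
$$
\Omega=\{a\ne0:\ \varepsilon_\nu\nu(a)>0\text{ for all }\nu\in\mathcal N\},\qquad \varepsilon_\nu\in\{\pm1\}.
$$
A norm $\varphi$ is *fan-smooth* if, for some $\mathcal N$, it is differentiable on each chamber $\Omega$ and its gradient extends continuously to $\overline\Omega\setminus\{0\}$.

**Theorem 2.2 (Disjoint groups).** *Let $\ell$ be a semialgebraic loss and $\varphi$ a semialgebraic norm.*

1. *If $\ell$ is differentiable or $\varphi$ is polyhedral, there is an efficient trustworthy algorithm for disjoint structures.*
2. *Otherwise there is none unless $\mathrm P=\mathrm{NP}$, even for $\lambda=1$.*

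**Theorem 2.3 (Arbitrary groups).** *Let $\ell$ be a semialgebraic loss and $\varphi$ a semialgebraic norm.*

1. *If $\ell$ is differentiable and $\varphi$ is fan-smooth, then for every real number field $\mathbb K$ there is an efficient trustworthy algorithm for all structures over $\mathbb K$.*
2. *Otherwise there is a real number field $\mathbb K$ for which no such algorithm exists unless $\mathrm P=\mathrm{NP}$. If $\ell$ is not differentiable, one can take $\mathbb K=\mathbb Q$.*

The two theorems give the following table.

| Loss | Norm | Disjoint groups | Arbitrary groups |
|---|---|---|---|
| differentiable (squares, Huber) | fan-smooth (Euclidean, polyhedral) | efficient | efficient |
| differentiable | not fan-smooth (nuclear, spectral) | efficient | NP-hard |
| not differentiable (absolute, quantile, hinge) | polyhedral | efficient | NP-hard |
| not differentiable | not polyhedral | NP-hard | NP-hard |

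**Theorem 2.4.** *The algorithms of Theorems 2.2(1) and 2.3(1) have the following further properties.*

1. *They return an upper bound on $\mathscr C(\iota)$ when it is finite, and they do not halt when it is infinite.*
2. *Theorem 2.3(1) remains true for the logistic loss $\log(1+e^{-z})$. It also remains true when the groups carry Euclidean norms whose dimensions are arbitrary and are part of the structure.*
3. *If $\ell(z)=z^2$ and $A$ is known to be the identity, the time bound holds with the condition number defined by perturbations of $y$ alone.*
4. *In the setting of Theorems 2.2(1) and 2.3(1), suppose that $\ker D=\{0\}$, or that $\ell$ is coercive and $m\ge\dim\ker D$. Let the entries of $\iota$ be independent, with densities and mean absolute values at most $\beta$, where $\beta\ge2$. Then the expected running time is polynomial in $m$, the bit size of $D$ and $\log\beta$.*

**Remark 2.5 (The algorithm never finds a minimiser).** It only compares approximate optimal values of convex programs. Nevertheless it certifies that certain groups vanish *exactly*.

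**Remark 2.6 (Scope).** The lower bounds are worst-case statements. In Theorem 2.3(2) the reduction chooses the structure, so no claim is made about a particular structure such as a pixel grid. We do not optimise the degrees of the polynomials, and for the LASSO itself the bound in [1] is better.

### 2.1. Connection to previous work

*Condition in optimisation.* Complexity in terms of the distance to ill-posedness was developed by Renegar [20]. Cheung and Cucker [6] compute optimal bases of linear programs in this way. The closest result to ours is [1], which treats the LASSO. Its sequel [2] studies random data.

*Identification of active sets.* Partial smoothness [15] and mirror-stratifiability [9] explain when supports are stable and when iterative methods eventually find them. Non-smooth losses are considered in [7], and iteration bounds for screening rules in [18]. Jiang and Vavasis [13] certify the clusters of sum-of-norms clustering. They prove finite termination, and ask about complexity and about primal-only certification. Theorem 2.4(2)–(3) gives a condition-based polynomial bound for a different, purely primal, test. We know of no earlier bound of this kind for overlapping Euclidean groups.

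*Hardness.* Deciding whether a design gives unique minimisers for every response can be coNP-hard [8]. That is a global question, whereas ours concerns one input. Our reductions use two known ideas: the hardness of zonotope containment [14], and Matsui's encoding of Boolean points along a parabola [16]. We prove the versions that we need.

*Dichotomies.* The classification is in the spirit of Schaefer's theorem [22]. Curvature also causes hardness in continuous constraint satisfaction [17]. In our setting every optimisation problem is convex, and the hardness comes from certification.

## 3. Examples: how trust can fail

**Example 3.1 (A kink in the loss).** Consider $\|Bx-y\|_1+\|Cx\|_1$ with $C$ injective. At $y=0$ the minimiser is $0$. If $\|Bx\|_1<\|Cx\|_1$ for all $x\neq0$, it remains $0$ under small perturbations. If $\|B\hat x\|_1>\|C\hat x\|_1$ for some $\hat x$, then $0$ is not a minimiser for $y=\varepsilon B\hat x$, however small $\varepsilon>0$ is. A trustworthy algorithm must exclude the second case before it reports the obvious answer.

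**Example 3.2 (Fan-smooth norms).** Norms that are differentiable off the origin are fan-smooth, with $\mathcal N=\varnothing$. So are polyhedral norms, sums of fan-smooth norms on $\mathbb R^d$, and the Euclidean norm of the $\ell^1$ norms of blocks.

**Example 3.3 (Curved kinks).** Away from the origin, a fan-smooth norm has polytopes as subdifferentials (§8.1), and its kinks lie in finitely many hyperplanes. The norm $\sqrt{a_1^2+a_2^2}+|a_3|$ violates the first property. The norm $\max\{\sqrt{a_1^2+a_2^2},|a_3|\}$ violates the second. The nuclear and spectral norms on $p\times q$ matrices with $p,q\ge2$ each violate at least one.

## 4. Preliminaries on the computational model

Algorithms are oracle Turing machines. A query $j$ costs at least $j$ steps. It returns some $\iota^j$ with entries in $2^{-j-2}\mathbb Z$ and $\|\iota^j-\iota\|_{\max}\le2^{-j}$, where $\|\cdot\|_{\max}$ is the largest absolute entry. All guarantees must hold for every such oracle.

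Elements of $\mathbb K$ are encoded in a fixed $\mathbb Q$-basis. The *size* of a problem is
$$
L=m+\operatorname{bitsize}(D)+\lceil\log_2(2+\|\iota\|_{\max})\rceil .
$$
Constants depend only on $\ell$, $\varphi$ and $\mathbb K$. A quantity is *moderate* if it is at most $2^{L^{O(1)}}$. The letter $c$ denotes a sufficiently large integer constant.

Unmarked norms are Euclidean or operator norms, and $\mathbb B$ is the unit ball. We write $D_I$ for the matrix obtained by stacking the $D_g$ with $g\in I$, and we identify $D$ with the full stack.

## 5. Standard facts

We use the following facts from convex analysis [21] and real algebraic geometry [4].

**(F1)** We have $\partial F_\iota(x)=A^\top\partial f(Ax-y)+\partial R(x)$ and $\partial R(x)=\sum_gD_g^\top\partial\varphi(D_gx)$. For $t>0$ we have $\partial\varphi(ta)=\partial\varphi(a)\subseteq\partial\varphi(0)$. Every $u\in\partial\varphi(a)$ satisfies $\langle u,a\rangle=\varphi(a)$.

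**(F2)** Let $\Psi$ be finite and convex, with $\Psi(\bar x)\le\inf\Psi+\varepsilon$. The minimiser $x$ of $\Psi+\frac12\|\cdot-\bar x\|^2$ satisfies $\bar x-x\in\partial\Psi(x)$ and $\|\bar x-x\|\le\sqrt{2\varepsilon}$. This is a form of the Brøndsted–Rockafellar principle [5].

**(F3)** (Hoffman [12].) If $Ex\le b$ is feasible, the distance from any $x$ to its solution set is at most $H\|(Ex-b)_+\|_\infty$, with $H$ independent of $b$. If $E$ has polynomial bit size over a fixed real number field, then $H$ is moderate. Indeed, it is controlled by the reciprocals of the non-zero Gram determinants of rows of $E$.

In particular, for some moderate $M$,
$$
R(x)\ge \operatorname{dist}(x,\ker D)/M,\qquad\text{and}\qquad \|u\|\ge1/M\ \text{ if }u\in\partial R(x),\ Dx\ne0. \tag{5.1}
$$
The second bound follows from the first, since $u\perp\ker D$ and $\langle u,x\rangle=R(x)$.

**(F4)** Semialgebraic sets and functions have these properties.

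- First-order definable sets are semialgebraic. If non-empty, they contain points with algebraic coordinates.
- A semialgebraic null set lies in the zero set of a non-zero polynomial.
- A continuous semialgebraic function on a compact set is Hölder continuous.
- A semialgebraic function is $C^3$ on a dense open semialgebraic set, which has finitely many components. Hence a finite sublinear semialgebraic function is polyhedral unless its Hessian is non-zero somewhere on that set.

**(F5)** Let $\ell$ be semialgebraic or logistic. For $T\ge2$, both $\ell$ and its Lipschitz constant are at most $T^c$ on $[-T,T]$. If $\ell$ is differentiable, then on this interval
$$
|\ell'(z)-\ell'(z')|\le T^c|z-z'|^{1/c}.
$$
Let $J$ be the cone of directions in which $\ell$ is non-increasing, so that $J$ is $\{0\}$ or a closed half-line. Then $\ell(z)\ge\operatorname{dist}(z,J)/c-c$. Semialgebraic losses and norms, and the logistic loss, can be evaluated to $j$ digits at rational points in polynomial time.

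**(F6)** The minimum of a convex function over a box can be approximated within $\varepsilon$ from approximate evaluations [11, §4.3]. The time is polynomial in the dimension and in the logarithms of $1/\varepsilon$, the side length, and a Lipschitz bound near the box.

## 6. Conditioning of feature selection

**Definition 6.1.** Let $\mathsf{stsp}(\iota)$ be the supremum of the $\delta\ge0$ for which some set $S$ has the following property: whenever $\|\iota'-\iota\|_{\max}<\delta$, the set $\mathsf{Sol}(\iota')$ is non-empty and bounded, and $\Xi(\iota')=\{S\}$. Put $\mathscr C(\iota)=1/\mathsf{stsp}(\iota)$.

If $\ker D=\{0\}$, the solution set is automatically non-empty and bounded. In general the condition number controls its size.

**Proposition 6.2.** *Let $\rho=\min\{1,\mathsf{stsp}(\iota)\}>0$. There is a moderate $M_0$, independent of $\rho$, such that $F_\iota(x)\ge F_\iota(0)+2$ whenever $\|x\|_\infty\ge M_0/\rho$.*

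*Proof.* Let $0\ne w\in\ker D$ and $p\in J^m$. The matrix $A'=A+(p-Aw)\operatorname{sign}(w)^\top/\|w\|_1$ satisfies $A'w=p$. So $F_{y,A'}$ is non-increasing in direction $w$, and its solution set is empty or unbounded. It follows that $\operatorname{dist}_\infty(Aw,J^m)\ge\rho\|w\|_1$.

Now suppose $F_\iota(x)<F_\iota(0)+2$. The right side is moderate. Let $w$ be the projection of $x$ onto $\ker D$. Then $\|x-w\|$ is moderate by (5.1), and $\operatorname{dist}_\infty(Ax-y,J^m)$ is moderate by (F5). Hence $\rho\|w\|_1$ is moderate. ∎

The next statement converts a small subgradient into a small change of the data.

**Proposition 6.3.** *Let $0\neq r\in\partial f(Ax-y)$, $u\in\partial R(x)$ and $q=A^\top r+u$. Then $x\in\mathsf{Sol}(\iota')$ for some $\iota'$ with*
$$
\|\iota'-\iota\|_{\max}\le\max\{1,\|x\|\}\,\|q\|/\|r\|.
$$

*Proof.* Take $A'=A-rq^\top/\|r\|^2$ and $y'=y+(A'-A)x$. Then $A'x-y'=Ax-y$ and $A'^\top r+u=0$. ∎

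## 7. The two sides of fan-smoothness

The first proposition says that a tiny group can be set to zero, or enlarged, at almost no cost in stationarity.

**Proposition 7.1.** *Let $\varphi$ be semialgebraic. Suppose that $D$ is disjoint or that $\varphi$ is fan-smooth. The following hold for every $M$ above some moderate bound.*

1. *Let $0<\xi\le1$ and $\|D_hx\|\le(\xi/M^2)^{G+1}$. There is $x'$ with $D_hx'=0$, $\|x'-x\|\le\xi$ and*
$$\partial R(x)\subseteq\partial R(x')+M\xi^{1/c}\,\mathbb B .$$
*In the disjoint case one can arrange that $\partial R(x)\subseteq\partial R(x')$.*

2. *Let $D_Ix\ne0$, and let $\|D_hx\|\ge\gamma>0$ for all $h\notin I$. There is $v$ with $\|v\|\le M$ such that, for $0<\tau\le\gamma/M^2$,*
$$\|D_I(x+\tau v)\|_\infty\ge\tau,\qquad \partial R(x)\subseteq\partial R(x+\tau v)+M(M^2\tau/\gamma)^{1/c}\,\mathbb B .$$

For every other semialgebraic norm one can build a variable that moves slightly in a direction $e$ while its subgradient changes by a fixed amount in direction $-e$. This will replace the perturbation of $y$ in Example 3.1.

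**Proposition 7.2.** *Let $\varphi$ be semialgebraic and not fan-smooth. There are a real number field $\mathbb K$ and a point $a^*\in\mathbb K^d$, with $\varphi(a^*)=1$ and $\varphi$ not differentiable at $a^*$, such that the following holds.*

*Given $n$, one can compute in time $n^{O(1)}$ matrices $E_j$ and vectors $w^*,e,p$ over $\mathbb K$, with $E_jw^*=a^*$ and $\langle e,w^*\rangle=0$, for which $\Phi(w)=\sum_j\varphi(E_jw)$ satisfies:*

1. *$\operatorname{dist}(p+e,\partial\Phi(w^*))\le2^{-2^n}$;*
2. *there are points $w$ arbitrarily close to $w^*$ with $\langle e,w\rangle>0$ and $\operatorname{dist}(p-e,\partial\Phi(w))\le2^{-2^n}$.*

## 8. Proofs of the stated results

### 8.1. Proof of Proposition 7.1

Suppose first that $D$ is disjoint. For (1), replace block $h$ by zero. For (2), let $v$ equal $x/\|D_Ix\|_\infty$ on the blocks in $I$ and vanish elsewhere. Both claims follow from (F1).

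Now let $\varphi$ be fan-smooth. For a fixed number of forms, Definition 2.1 is a first-order condition on their coefficients. By (F4) we may take these to be algebraic, so (F3) applies over a fixed extension of $\mathbb K$.

Write $a'\preceq a$ if $\operatorname{sign}\nu(a')\in\{0,\operatorname{sign}\nu(a)\}$ for all $\nu\in\mathcal N$. We claim that, for $a\neq0$ and $\xi\le1$,
$$
a'\preceq a,\quad\|a'-a\|\le\xi\|a\|\quad\Longrightarrow\quad\partial\varphi(a)\subseteq\partial\varphi(a')+c\,\xi^{1/c}\,\mathbb B. \tag{8.1}
$$

Let $\nabla_\Omega$ be the extended gradient on a chamber $\Omega$. If $a\in\overline\Omega$, then $\nabla_\Omega(a)\in\partial\varphi(a)$. For generic $v$, the points $a+tv$ with small $t>0$ lie in one such chamber, and then $\varphi'(a;v)=\langle\nabla_\Omega(a),v\rangle$. Comparing support functions gives
$$
\partial\varphi(a)=\operatorname{conv}\{\nabla_\Omega(a):a\in\overline\Omega\}.
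$$
Each of these closed chambers also contains $a'$. Each $\nabla_\Omega$ is homogeneous of degree zero, and is Hölder continuous on the unit vectors of $\overline\Omega$ by (F4). This proves (8.1) for $a'\ne0$. The case $a'=0$ is (F1).

Let $P_x=\{v:D_gv\preceq D_gx\text{ for all }g\}$. This is a polyhedral convex cone containing $x$.

**Part (1).** Put $\vartheta=\xi/M^2$. None of the $G$ intervals $(\vartheta^{k+1},\vartheta^k]$, $1\le k\le G$, contains $\|D_hx\|$. Hence one of them contains none of the numbers $\|D_gx\|$. Fix that $k$, and let $I=\{g:\|D_gx\|\le\vartheta^{k+1}\}$. Then $h\in I$.

The set $P_x\cap\ker D_I$ contains $0$. By (F3) it contains a point $x'$ with $\|x'-x\|\le M\vartheta^{k+1}\le\xi$. For $g\notin I$,
$$
\|D_g(x'-x)\|\le M^2\vartheta^{k+1}=\xi\vartheta^k\le\xi\|D_gx\|.
$$
Apply (8.1) to these groups and (F1) to the groups in $I$, and sum.

**Part (2).** The system $v\in P_x$, $D_Iv=D_Ix/\|D_Ix\|_\infty$ is feasible, because a positive multiple of $x$ solves it. By (F3), applied at the origin, it has a solution with $\|v\|\le M$. Then $x+\tau v\in P_x$.

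The vector $D_I(x+\tau v)$ is a positive multiple of $D_Ix$ and has sup-norm at least $\tau$. So the subdifferentials of the groups in $I$ do not change. The other groups change by a relative amount at most $M^2\tau/\gamma$, and (8.1) applies. ∎

### 8.2. Proof of Proposition 7.2

**Lemma 8.1.** *Let $\Psi$ be finite and convex, $u\in\partial\Psi(w)$ and $\langle u,v\rangle=\Psi'(w;v)$. As $s\downarrow0$, there are $v_s\to v$ and $u_s\to u$ with $u_s\in\partial\Psi(w+sv_s)$.*

*Proof.* The convex function $v'\mapsto(\Psi(w+sv')-\Psi(w))/s-\langle u,v'\rangle$ is non-negative, and its value at $v$ tends to $0$. Apply (F2). ∎

**Lemma 8.2.** *If a semialgebraic norm $\varphi$ is not fan-smooth, then one of the following holds at some $a^*\ne0$.*

- **(A)** *For some $e_1,e_2$, the function $\omega(\theta)=\varphi'(a^*;\theta e_1+e_2)$ is $C^2$ near $0$ and $\omega''(0)>0$.*
- **(B)** *For some $u_0,u_1\in\partial\varphi(a^*)$, there are pairs $(a,u)$ arbitrarily close to $(a^*,u_1)$ with $u\in\partial\varphi(a)$ and $\langle u_0-u_1,a\rangle>0$.*

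*Proof.* Suppose that both fail at every non-zero point. The set where $\varphi$ is not differentiable is semialgebraic and null. Choose a non-zero polynomial $\Pi$ vanishing on it. Only finitely many linear hyperplanes lie in $\{\Pi=0\}$. Let $\mathcal N$ consist of their equations. We show that $\mathcal N$ witnesses fan-smoothness.

Fix $a^*\ne0$ and put $P=\partial\varphi(a^*)$. Its support function is $\varphi'(a^*;\cdot)$. Since (A) fails, (F4) shows that $P$ is a polytope. Apply the failure of (B) with $u_0$ ranging over the vertices of $P$. For each $u_1\in P$ this gives
$$
u\in\partial\varphi(a),\ (a,u)\text{ near }(a^*,u_1)\quad\Longrightarrow\quad u_1\text{ maximises }\langle\cdot,a\rangle\text{ on }P. \tag{8.2}
$$

*We claim that $\Pi$ vanishes on $e^\perp$ for every edge direction $e$ of $P$.* Let $u_1$ be the midpoint of the edge. Let $\pi$ be the proximal map of $\varphi$, so that $z\mapsto(\pi(z),z-\pi(z))$ is a homeomorphism onto the graph of $\partial\varphi$. By (8.2), $\pi$ maps an open neighbourhood $U$ of $a^*+u_1$ into $e^\perp$. For $z,z+te\in U$, monotonicity of $\partial\varphi$ gives
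$$
\|\pi(z+te)-\pi(z)\|^2\le t\langle e,\pi(z+te)-\pi(z)\rangle=0 .
$$
Thus $\varphi$ has more than one subgradient at each point of $\pi(U)$, and $\Pi$ vanishes on $\pi(U)$.

Let $v$ lie in the normal cone of $P$ at $u_1$. By Lemma 8.1, $\pi(U)$ contains points $a^*+sv_s$ with $v_s\to v$ as $s\downarrow0$. If the restriction of $\Pi$ to $e^\perp$ were non-zero, its lowest homogeneous part at $a^*$ would vanish at all such $v$. But the normal cone has non-empty interior in $e^\perp$. This proves the claim.

Now let $\Omega$ be a chamber with $a^*\in\overline\Omega$. By the claim, $\langle e,\cdot\rangle$ has a constant non-zero sign on $\Omega$ for every edge direction $e$. So the functionals $\langle\cdot,a\rangle$ with $a\in\Omega$ all have the same unique maximiser $u_\Omega$ on $P$.

Let $a_k\in\Omega$ tend to $a^*$, and let $p_k\in\partial\varphi(a_k)$. The sequence $(p_k)$ is bounded. Each of its limit points lies in $P$, and equals $u_\Omega$ by (8.2). Taking constant sequences $a_k$ shows that $\varphi$ is differentiable on $\Omega$. Taking general sequences shows that the gradient extends continuously to $\overline\Omega\setminus\{0\}$. ∎

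We now prove the proposition. Both alternatives are first-order conditions, and both are invariant under positive scaling of $a^*$. We may therefore assume that $\varphi(a^*)=1$ and that $a^*$ and the vectors $e_i$ or $u_i$ are algebraic. In both cases $\varphi$ is not differentiable at $a^*$.

**Case (B).** Take $\Phi=\varphi$, $w^*=a^*$, $e=(u_0-u_1)/2$ and $p=(u_0+u_1)/2$.

**Case (A).** We use repeated squaring. Let $w=(s,t_0,\dots,t_n)$ and $w^*=(1,0,\dots,0)$, and put
$$
E_jw=sa^*+t_{j-1}e_1+t_je_2,\qquad j=1,\dots,n.
$$
For small $\theta$, let $u(\theta)$ maximise $\langle\cdot,\theta e_1+e_2\rangle$ on $\partial\varphi(a^*)$. Then
$$
\langle u(\theta),e_1\rangle=\omega'(\theta),\qquad \langle u(\theta),e_2\rangle=\omega(\theta)-\theta\omega'(\theta).
$$
Put $\alpha(\theta)=\int_0^\theta\omega''(t)\,dt$ and $\beta(\theta)=\int_0^\theta t\,\omega''(t)\,dt$. The vector $U(\theta_1,\dots,\theta_n)=\sum_jE_j^\top u(\theta_j)$ lies in $\partial\Phi(w^*)$, and
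$$
U(\theta_1,\dots,\theta_n)-U(0)=\big(0,\ \alpha(\theta_1),\ \alpha(\theta_2)-\beta(\theta_1),\ \dots,\ \alpha(\theta_n)-\beta(\theta_{n-1}),\ -\beta(\theta_n)\big). \tag{8.3}
$$

On some interval $(0,\theta_0]$, the function $\alpha$ is increasing and $0<\beta\le c_0\alpha^2$ for a constant $c_0\ge1$. Fix a rational $\alpha_1\in(0,\alpha(\theta_0)]$ with $c_0\alpha_1\le1/2$. Define $e$ by $\langle e,w\rangle=\alpha_1t_0/2$, and put $p=U(0)+e$. These data lie in the field generated by $\omega(0)$, $\omega'(0)$ and the coordinates of $a^*,e_1,e_2$.

For (1), define the $\theta_j$ by $\alpha(\theta_1)=\alpha_1$ and $\alpha(\theta_{j+1})=\beta(\theta_j)$. Then $c_0\alpha(\theta_{j+1})\le(c_0\alpha(\theta_j))^2$, so $\beta(\theta_n)\le2^{-2^n}$. By (8.3), $U(\theta_1,\dots,\theta_n)$ lies within this distance of $U(0)+2e=p+e$.

For (2), take $\theta>0$ so small that $u=U(\theta,\dots,\theta)$ lies within $2^{-2^n-1}$ of $U(0)=p-e$. Let $v=(0,\theta^n,\dots,\theta,1)$. Each $E_jv$ is a positive multiple of $\theta e_1+e_2$, so $\langle u,v\rangle=\Phi'(w^*;v)$. Also $\langle e,v\rangle>0$. Lemma 8.1 supplies the required points. ∎

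### 8.3. Proof of Theorems 2.2(1) and 2.3(1)

Write $F=F_\iota$. One query gives an upper bound on $L$. From it we compute a moderate integer $M_0\ge4$ that exceeds $\|A\|$, $\|D\|$ and the moderate bounds in (5.1) and Propositions 6.2 and 7.1. In the disjoint case we also require $M_0$ to bound the norms of all minimisers for inputs within distance $1$ of $\iota$. This is possible because such a minimiser satisfies $R(x)\le F_{\iota'}(0)$.

The algorithm works in rounds $k=1,2,\dots$. In round $k$, put
$$
T=2^k,\qquad Q=[-T,T]^N,\qquad M=(4mNM_0T)^{c_1}.
$$
We take $M_0\ge\|y\|$ as well, and choose the integer constant $c_1\ge1$ as follows. If $\ell$ is differentiable and $r(x)=\nabla f(Ax-y)$, then for $x,x'\in2Q$ we require
$$
\|A^\top(r(x)-r(x'))\|\le M\|x-x'\|^{1/c},\qquad
\|r(x)-r(x')\|^{c+1}\le M\langle r(x)-r(x'),A(x-x')\rangle. \tag{8.4}
$$
Both bounds follow coordinatewise from (F5). For the second, raise the Hölder bound to the power $c$, multiply by $|\ell'(z)-\ell'(z')|$, and use that $\ell'$ is monotone.

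The thresholds of the round are
$$
\zeta=M^{-3c-5},\quad \eta=\frac\zeta M,\quad \xi=\Big(\frac{\zeta}{3M}\Big)^c,\quad
\gamma=\frac1{9M^2}\Big(\frac{\xi}{M^2}\Big)^{2G+2},\quad
\tau=\frac{\gamma}{M^2}\Big(\frac{\eta}{4M^2}\Big)^c .
$$

To *test $V\ge a$ with slack $s$* means to compute $V$ within $s/2$ and accept if the result is at least $a+s/2$. Acceptance implies $V\ge a$, and $V\ge a+s$ implies acceptance.

If $D$ is disjoint and $\varphi$ is polyhedral, let $\mathcal V_g$ be the vertex set of $\{x:R(x)\le1,\ \mathsf{supp}(x)\subseteq\{g\}\}$. Unmarked minima in the algorithm are over $2Q$, and $F^*=\min F$.

> **Round $k$.**
>
> 1. Test $\min_{\|x\|_\infty=T}F(x)-F(0)\ge1$ with slack $1$. If this is rejected, go to the next round.
> 2. For each group $h$, test $\min(F+\|D_h\cdot\|)-F^*\ge\gamma$ with slack $\gamma$. Let $S$ be the set of accepted groups and $I$ its complement.
> 3. Run one of the following families of tests.
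>    - (a) If $\ell$ is differentiable: for each row $b$ of $D_I$ or $-D_I$, test $\min(F-\eta\langle b,\cdot\rangle)-F^*\ge-\eta\tau/4$ with slack $\eta\tau/4$.
>    - (b) Otherwise, $D$ is disjoint and $\varphi$ is polyhedral: for each $g\in I$ and $v\in\mathcal V_g$, test $F^*-\min F_{y+\eta Av,A}\ge-\eta+\eta^2/2$ with slack $\eta^2/2$.
> 4. If all tests in step 3 are accepted, return $S$. Otherwise go to the next round.

If step 1 is accepted, convexity gives $F(x)\ge F(0)+\|x\|_\infty/T$ for $\|x\|_\infty\ge T$. Consequently:
$$
\text{if }\|q\|\le1/M,\text{ then }F-\langle q,\cdot\rangle\text{ has minimisers on }\mathbb R^N,\text{ and all of them lie in }Q. \tag{8.5}
$$
In particular, $F^*$ is then the global minimum.

We record one more inequality. Suppose that $x$ minimises $F_{y_1,A}$, with $r\in\partial f(Ax-y_1)$ and $u=-A^\top r\in\partial R(x)$. Adding the subgradient inequalities for $f$ and $R$ gives
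$$
F_{y_1+Av,A}(x')\ge F_{y_1,A}(x)+\langle u,v\rangle\qquad\text{for all }x',v. \tag{8.6}
$$

#### 8.3.1. Proof of correctness

Suppose that the algorithm returns $S$. By (8.5), $\mathsf{Sol}(\iota)$ is non-empty and lies in $Q$. Let $x$ be any minimiser. Step 2 gives $\|D_hx\|\ge\gamma$ for $h\in S$. It remains to show that $D_Ix=0$. Suppose not.

In case (a), take $v$ from Proposition 7.1(2) and put $x'=x+\tau v\in2Q$. Since $0\in\partial F(x)$, that proposition and (8.4) give $q\in\partial F(x')$ with
$$
\|q\|\le2M(M^2\tau/\gamma)^{1/c}=\eta/(2M).
$$
Hence $F(x')-F^*\le\tau\langle q,v\rangle\le\eta\tau/2$. But step 3 gives
$$
F(x')-F^*\ge\eta\|D_Ix'\|_\infty-\eta\tau/4\ge3\eta\tau/4,
$$
a contradiction.

In case (b), choose $g\in I$ with $x_g\ne0$, and take $u$ as in (8.6) with $y_1=y$. Then $\langle u,v\rangle=1$ for some $v\in\mathcal V_g$. By (8.6), $\min F_{y+\eta Av,A}\ge F^*+\eta$, contradicting step 3.

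Thus every minimiser has support $S$.

#### 8.3.2. A bound on the number of rounds

Let $\rho=\min\{1,\mathsf{stsp}(\iota)\}>0$ and $\Xi(\iota)=\{S^*\}$. We show that the algorithm halts in any round with $T\ge M_0/\rho$. In such a round $1/M<\rho$, and step 1 is accepted by Proposition 6.2.

**Lemma 8.3.** *If $\ell$ is differentiable, $q\in\partial F(x)$ and $\|q\|\le\zeta$, then $\mathsf{supp}(x)=S^*$.*

*Proof.* Let $x^*$ minimise $F$. Both $x$ and $x^*$ lie in $Q$ by (8.5). If $Dx=Dx^*=0$, there is nothing to prove.

Otherwise, apply (5.1) to $q-A^\top r(x)\in\partial R(x)$ or to $-A^\top r(x^*)\in\partial R(x^*)$. It shows that one of $r(x)$, $r(x^*)$ has norm at least $1/(2M^2)$. Monotonicity of $\partial R$ gives
$$
\langle r(x)-r(x^*),A(x-x^*)\rangle\le\langle q,x-x^*\rangle\le M\zeta.
$$
By (8.4), $\|r(x)-r(x^*)\|\le M^{-3}$, and so $\|r(x)\|\ge M^{-3}$. Proposition 6.3 makes $x$ a minimiser for an input at distance at most $M^4\zeta<\rho$. ∎

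**Step 2 finds $S^*$.** If $h\notin S^*$, the tested quantity is zero and $h$ is rejected.

Suppose that some $h\in S^*$ is rejected. Then $F(\bar x)+\|D_h\bar x\|<F^*+2\gamma$ for some $\bar x$. By (F2) and (8.5), there are $x\in Q$ and $q\in\partial F(x)$ with
$$
\|q\|\le2\sqrt\gamma\le\xi,\qquad\|D_hx\|\le2\gamma+2M\sqrt\gamma\le(\xi/M^2)^{G+1}.
$$
Proposition 7.1(1) gives $x'\in2Q$ with $D_hx'=0$ and $\|x'-x\|\le\xi$.

In case (a), that proposition and (8.4) give a subgradient of $F$ at $x'$ of norm at most $\xi+2M\xi^{1/c}\le\zeta$. This contradicts Lemma 8.3.

In case (b), put $y'=y+A(x'-x)$. Then $q=A^\top r+u$ with $r\in\partial f(Ax'-y')$ and $u\in\partial R(x')$. There are two possibilities.

- If $\|r\|\ge M^{-3}$, Proposition 6.3 makes $x'$ a minimiser for an input within $M\xi+M^4\xi<\rho$ of $\iota$.
- If $\|r\|<M^{-3}$, then $\|u\|$ and $\|A^\top r\|$ are less than $1/M$. By (5.1), $x'=0$ and $-A^\top r\in\partial R(0)$. So $x'$ minimises $F_{y',A}$.

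Both contradict $h\in S^*$. Hence $S=S^*$.

**Step 3(a) is accepted.** By (8.5), $F-\eta\langle b,\cdot\rangle$ has a global minimiser $x\in Q$. Since $\|\eta b\|\le\zeta$, Lemma 8.3 gives $\langle b,x\rangle=0$. The tested quantity is therefore $F(x)-F^*\ge0$.

**Step 3(b) is accepted.** Suppose that the test for $(g,v)$ is rejected. Put $y_1=y+\eta Av$. By (5.1), $\|v\|\le M$, so $\|y_1-y\|\le\eta M^2<\rho$. Let $x$ minimise $F_{y_1,A}$, and take $r,u$ as in (8.6). Then $x\in Q$ and $x_g=0$.

Rejection gives $F_{y_1,A}(x)-F^*>\eta-\eta^2$. Inequality (8.6), applied to $-\eta v$, gives $F_{y_1,A}(x)-F^*\le\eta\langle u,v\rangle$. Therefore
$$
\theta:=\max_{v'\in\mathcal V_g}\langle u,v'\rangle\in(1-\eta,1].
$$
Let $v'$ attain this maximum. Obtain $A'$ from $A$ by dividing the columns of block $g$ by $\theta$. Put $x'=x+\eta v'$ and $y'=y_1+\eta A'v'$. Then $A'x'-y'=Ax-y_1$ and $-A'^\top r\in\partial R(x')$. So $x'$ minimises $F_{y',A'}$ and $x'_g\ne0$. But $(y',A')$ lies within $3\eta M^2<\rho$ of $\iota$, a contradiction.

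#### 8.3.3. The overall running time

There are at most $\lceil\log_2(M_0/\rho)\rceil$ rounds. Each requires polynomially many minimisations of convex functions over boxes, since the set in step 1 is the union of the $2N$ facets of $Q$. The accuracy required is $M^{-O(G)}$. By (F5) and (F6), the total time is polynomial in $L$ and $\log(1/\rho)$. ∎

### 8.4. Proof of Theorem 2.4

**Part (1).** Let the algorithm request one extra digit at every query. Suppose that it halts having needed at most $j$ digits. The answers that it received meet the needed error bounds for every input within $2^{-j-1}$ of $\iota$. So §8.3.1 applies to all these inputs, and $\mathscr C(\iota)\le2^{j+1}$.

**Part (2).** The proof used only convexity, non-negativity, differentiability and (F5) about the loss. For Euclidean norms of any dimension, (8.1) holds with $\mathcal N=\varnothing$ and $c=2$. The other estimates are unchanged.

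**Part (3).** In case (a), the number $\rho$ entered only through Proposition 6.2 and Lemma 8.3. The former now follows from $F(x)\ge\|x-y\|^2$. The latter holds because $q\in\partial F(x)$ means that $x$ is the minimiser for the response $y+q/2$.

**Part (4).** Let $\Sigma=\{\iota:\mathsf{stsp}(\iota)=0\}$. The support is locally constant off $\Sigma$, so $\mathsf{stsp}$ is the distance to $\Sigma$.

We first show that $\Sigma$ is null. Under the hypotheses, $F_\iota$ is coercive for $\iota$ outside a proper algebraic set. The semialgebraic function $V(y,A)=\inf F_{y,A}$ is differentiable almost everywhere. At such an input, let $x$ be a minimiser. The function $E\mapsto V(y+Ex,A+E)$ has a maximum at $E=0$, so
$$
\nabla_AV+(\nabla_yV)\,x^\top=0 .
$$
If $\nabla_yV\ne0$, this determines $x$. If $\nabla_yV=0$, convexity of $V$ in $y$ gives
$$
V(y,A)\le V(y-Ax,A)\le V(y,A)-R(x),
$$
so $\mathsf{supp}(x)=\varnothing$. Thus $\Xi$ is single-valued almost everywhere. It is locally constant off the boundaries of the semialgebraic sets $\{\iota:S\in\Xi(\iota)\}$, and these boundaries are null. So $\Sigma$ is null.

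Let $L_0=m+\operatorname{bitsize}(D)$, and let $\Sigma_j$ be $\Sigma$ thickened by $\varepsilon$ in the first $j$ coordinates. It is defined by a formula with a bounded number of quantifier blocks, $L_0^{O(1)}$ variables and $L_0^{O(1)}$ polynomials of bounded degree. By quantifier elimination [19], it meets each line in at most $K=2^{L_0^{O(1)}}$ intervals or points.

Conditioning on all coordinates but the $j$th gives $\mathbb P(\Sigma_j\setminus\Sigma_{j-1})\le2K\beta\varepsilon$. Summing over $j$,
$$
\mathbb P(\mathscr C>t)\le2m(N+1)K\beta/t .
$$
Also $\mathbb P(\|\iota\|_{\max}>t)\le m(N+1)\beta/t$. So every fixed moment of $L+\log(2+\mathscr C)$ is polynomial in $L_0$ and $\log\beta$. ∎

### 8.5. Tools for the lower bounds

Instances of NP-complete problems will have a size parameter $n$ and length $n^{O(1)}$. We may assume that $n$ is large.

**Lemma 8.4.** *Suppose that from each instance of an NP-complete problem one can compute, in polynomial time, a structure, an input $\iota$ over a fixed real number field, and a set $S$ such that:*

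- *for no-instances, $\Xi(\iota)=\{S\}$ and $\mathscr C(\iota)\le2^{n^{O(1)}}$;*
- *for yes-instances, $S\notin\Xi(\iota')$ for some $\iota'$ within $2^{-2^n+n^{O(1)}}$ of $\iota$.*

*Then an efficient trustworthy algorithm for these structures implies $\mathrm P=\mathrm{NP}$.*

*Proof.* Simulate the algorithm on $\iota$, answering query $j$ with error at most $2^{-j-1}$. Stop after the polynomial number of steps that suffices for no-instances. On a no-instance it returns $S$. On a yes-instance, all the answers given are also valid for $\iota'$, so it cannot return $S$ within this time. ∎

For no-instances we consider perturbations of size $\delta=2^{-n^a}$, with the constant $a$ chosen last. A quantity is *negligible* if it is at most $2^{n^{O(1)}}\delta^{\Omega(1)}$, with implied constants independent of $a$. For large $n$, this includes $2^{-2^n}$. By choosing $a$ large, we can make all negligible quantities below smaller than any prescribed $2^{-n^{O(1)}}$.

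We shall use the following elementary observations. Let $F(x,W)=\Psi(x,W)+\psi(x)$, with $\Psi$ finite and convex and $\psi$ a norm. Let $W$ minimise $F(0,\cdot)$. Then $\Psi$ has a subgradient of the form $(q,0)$ at $(0,W)$.

- **(O1)** If $|\langle q,x\rangle|<\psi(x)$ for all $x\ne0$, then $\operatorname{argmin}F=\{0\}\times\operatorname{argmin}F(0,\cdot)$.
- **(O2)** If $(0,W)$ does not minimise $F$, then no minimiser of $F$ has $x=0$.

Write $\Lambda_\iota(x)=f(Ax-y)$ for the loss term.

**Lemma 8.5.** *Let $\ell$ be semialgebraic and not differentiable. Let a point $x^\circ$ and an affine map $Z(h)=q+\sum_{i=1}^\mu h_iv_i$ be given, of bit size $n^{O(1)}$ over a fixed real number field. In polynomial time one can compute an input $\iota$, over a fixed real number field, such that:*

1. *$\partial\Lambda_\iota(x^\circ)=Z([0,1]^\mu)$;*
2. *if $\iota'-\iota$ and $x-x^\circ$ are negligible, every element of $\partial\Lambda_{\iota'}(x)$ lies at negligible distance from $Z([0,1]^\mu)$;*
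3. *for each $\hat h\in\{0,1\}^\mu$ there are inputs $\iota'$ arbitrarily close to $\iota$ with $\partial\Lambda_{\iota'}(x^\circ)=\{Z(\hat h)\}$.*

*Proof.* Let $z_0$ be a kink, with $\partial\ell(z_0)=[\alpha,\alpha+\Delta]$ and $\Delta>0$. These three numbers are algebraic. Choose a rational $z_1$ near which $\ell$ is $C^2$, with $\ell'(z_1)\ne0$. Put $q'=q-(\alpha/\Delta)\sum_iv_i$ and
$$
\Lambda_\iota(x)=\sum_i\ell\Big(z_0+\frac{\langle v_i,x-x^\circ\rangle}{\Delta}\Big)+\ell\Big(z_1+\frac{\langle q',x-x^\circ\rangle}{\ell'(z_1)}\Big).
$$
Part (1) follows from (F1). Part (2) follows because $\ell'$ is Hölder continuous on each side of $z_0$, by (F4).

For (3), replace $z_0$ in the $i$th term by $z_0+\varepsilon(2\hat h_i-1)$. For small $\varepsilon>0$ the gradient at $x^\circ$ exists, and it tends to $Z(\hat h)$ as $\varepsilon\downarrow0$. Absorb the difference into $q'$. ∎

### 8.6. Proof of Theorem 2.3(2)

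We reduce from Max-Cut [10]: given a graph on $\{1,\dots,n\}$ and an integer $1\le k\le n^2$, is there a cut with at least $k$ edges?

Choose integer matrices $B,C$, acting on $x=(x_0,\dots,x_n)$, such that
$$
\|Bx\|_1=\sum_{ij\text{ edge}}|x_i-x_j|+(2n^2-2k+1)|x_0|,\qquad
\|Cx\|_1=n\sum_{i=1}^n\big(|x_i-x_0|+|x_i+x_0|\big).
$$
The matrix $C$ is injective. Let $\mu$ be the number of rows of $B$.

Put $\varepsilon(x)=\sum_{i\ge1}(|x_i|-|x_0|)_+$. Then $\|Cx\|_1=2n^2|x_0|+2n\varepsilon(x)$. Let $k^*$ be the size of a maximum cut. Clipping the $x_i$ to $[-|x_0|,|x_0|]$ and using convexity on this cube gives
$$
\sum_{ij\text{ edge}}|x_i-x_j|\le2k^*|x_0|+n\varepsilon(x).
$$
So for a no-instance,
$$
\|Cx\|_1-\|Bx\|_1\ge\|x\|_\infty\quad\text{for all }x. \tag{8.7}
$$
For a yes-instance, a maximum cut gives $\hat x\in\{\pm1\}^{n+1}$ and $\sigma\in\{\pm1\}^\mu$ with
$$
\langle\sigma,B\hat x\rangle=\|B\hat x\|_1>\|C\hat x\|_1. \tag{8.8}
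$$

**Case 1: $\ell$ is not differentiable.** Let $b$ be the first unit vector of $\mathbb R^d$ and put $D_gx=(Cx)_g\,b$. This structure is rational, and $R(x)=\varphi(b)\|Cx\|_1$. Apply Lemma 8.5 with $x^\circ=0$ and $Z(h)=\varphi(b)B^\top(2h-\mathbf 1)$. Let $S=\varnothing$.

For a no-instance, (8.7) and Lemma 8.5(2) show that $0$ is the unique minimiser for all inputs within $\delta$.

For a yes-instance, Lemma 8.5(3) gives arbitrarily close inputs whose loss term has gradient $-\varphi(b)B^\top\sigma$ at $0$. By (8.8), $0$ is not a minimiser for them. Lemma 8.4 applies.

**Case 2: $\ell$ is differentiable and $\varphi$ is not fan-smooth.** Take $a^*,\Phi,w^*,e,p$ from Proposition 7.2. After enlarging $\mathbb K$, choose $b\in\mathbb K^d$ with $\varphi'(a^*;b)+\varphi'(a^*;-b)=1$. Put
$$
\kappa(s,t)=\varphi(sa^*+tb)+\varphi(sa^*-tb).
$$
The function $\kappa(1,\cdot)$ is even, convex and semialgebraic, with value $2$ and right derivative $1$ at $0$. Together with homogeneity and (F4), this gives three properties.

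- The vector $(2,0)$ lies in $\partial\kappa(1,0)$.
- As $t\to0^\pm$, we have $\nabla\kappa(1,t)\to(2,\pm1)$.
- At negligible distance from $(1,0)$, the $t$-component of any subgradient has modulus at most $1$ plus a negligible amount.

*The structure.* The variables are $x$ and $W=(s,w_1^+,w_1^-,\dots,w_\mu^+,w_\mu^-)$. Put
$$
R(x,W)=\|Cx\|_1+\sum_{i=1}^\mu\Big[\Phi(w_i^+)+\Phi(w_i^-)+\kappa\big(s,\ (Bx)_i-\langle e,w_i^+-w_i^-\rangle\big)\Big].
$$
Since $|t|=\varphi(ta^*)$, this is the penalty of a structure over $\mathbb K$. Let $S$ consist of all groups except those forming $\|Cx\|_1$. Put $W^*=(1,w^*,\dots,w^*)$ and $\mathbf p=(2\mu,p,\dots,p)$. At $(0,W^*)$, every group in $S$ takes the value $a^*$.

*The input.* The derivative $\ell'$ is continuous, semialgebraic and non-constant. So there is a rational $z_0$ near which $\ell$ is $C^2$, with $\ell''(z_0)>0$ and $\ell'(z_0)\ne0$. Define $\iota$ by the loss term
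$$
\Lambda(W)=\sum_j\sum_\pm\ell\big(z_0\pm(W-W^*)_j\big)+\ell\Big(z_0-\frac{\langle\mathbf p,W-W^*\rangle}{\ell'(z_0)}\Big),
$$
which does not involve $x$. It has gradient $-\mathbf p$ at $W^*$. It is strongly convex, with a constant modulus, on a ball of constant radius about $W^*$.

*No-instances.* Combine the two parts of Proposition 7.2, letting $w\to w^*$ and using convexity of $\partial\Phi(w^*)$. This gives $\operatorname{dist}(p,\partial\Phi(w^*))\le2^{-2^n}$. Hence $F_\iota(0,\cdot)$ has a negligible subgradient at $W^*$.

Let $\iota'$ lie within $\delta$ of $\iota$. On the ball above, $F_{\iota'}(0,\cdot)-F_\iota(0,\cdot)$ is negligible. By strong convexity, $F_{\iota'}(0,\cdot)$ has minimisers, and all of them lie at negligible distance from $W^*$. At any such minimiser $W$, all groups in $S$ are non-zero.

Apply (O1) with $\psi(x)=\|Cx\|_1$. The $x$-gradient of the perturbed loss term is negligible. So, up to a negligible error, $q=B^\top\varrho$ with $\|\varrho\|_\infty\le1$. By (8.7), the hypothesis of (O1) holds. Thus $\mathsf{stsp}(\iota)\ge\delta$ and $\Xi(\iota)=\{S\}$.

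*Yes-instances.* Take $w$ from Proposition 7.2(2), very close to $w^*$, and put $t=\langle e,w\rangle>0$. Define $W^\circ$ by $s=1$, $w_i^{\sigma_i}=w$ and $w_i^{-\sigma_i}=w^*$.

At $(0,W^\circ)$, the $i$th copy of $\kappa$ has argument $(1,-\sigma_it)$. Up to errors that vanish as $w\to w^*$, its gradient contributes $2$ to the coordinate $s$, the vector $e$ to the block $w_i^{\sigma_i}$, and $-e$ to the block $w_i^{-\sigma_i}$. In these two blocks, $\Phi$ has subgradients within $2^{-2^n}$ of $p-e$ and $p+e$ respectively. The total is close to $\mathbf p$. Therefore $F_\iota(0,\cdot)$ has a subgradient $q$ at $W^\circ$ with $\|q\|\le n^{O(1)}2^{-2^n}$.

Let $z^\circ$ be the argument of the last term of $\Lambda$ at $W^\circ$. Subtract $\langle q,W-W^\circ\rangle/\ell'(z^\circ)$ from the argument of that term. This defines an input $\iota'$ within $n^{O(1)}2^{-2^n}$ of $\iota$, and $W^\circ$ minimises $F_{\iota'}(0,\cdot)$.

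Now move from $(0,W^\circ)$ in direction $(\hat x,0)$. The second argument of the $i$th copy of $\kappa$ moves towards $0$ at speed $|(B\hat x)_i|$, so that copy decreases at least at this rate. The directional derivative of $F_{\iota'}$ is thus at most $\|C\hat x\|_1-\|B\hat x\|_1<0$. By (O2), $S\notin\Xi(\iota')$. Lemma 8.4 applies. ∎

### 8.7. Proof of Theorem 2.2(2)

Here $\ell$ is not differentiable and $\varphi$ is not polyhedral. We reduce from positive one-in-three satisfiability [10,22]: given triples of $n$ Boolean variables, can exactly one variable in each triple be made true? Following Matsui [16], we first place the satisfying assignments on a parabola.

*The polytope.* Use variables $h_1,\dots,h_n\in[0,1]$, required to sum to $1$ on each triple. For each $i<j$, add four variables $h_{ij}^{00},h_{ij}^{01},h_{ij}^{10},h_{ij}^{11}\in[0,1]$. Require them to form a joint law of two bits with means $h_i$ and $h_j$.

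Delete redundant equations. Then add pairs of fresh variables, each pair with sum $1$, until the number of equations is a multiple $dG'$ of $d$. We obtain
$$
\mathcal P=\{h\in[0,1]^\mu:Eh=b\},
$$
where $E$ is an integer matrix of full row rank. Independent bits of mean $1/3$ give a point $h^\circ\in\mathcal P\cap[1/9,8/9]^\mu$.

Define the linear forms
$$
t(h)=\sum_{j=1}^n5^jh_j,\qquad z(h)=\sum_{j=1}^n25^jh_j+2\sum_{i<j}5^{i+j}h_{ij}^{11}.
$$
The covariance of two bits satisfies $|h_{ij}^{11}-h_ih_j|\le h_j(1-h_j)$. Since $\sum_{i<j}5^i\le5^j/4$, we have on $\mathcal P$
$$
z-t^2\ge\tfrac12\sum_j25^jh_j(1-h_j).
$$

For a no-instance, each point of $\mathcal P$ has some $h_j\in[1/3,2/3]$, since otherwise rounding would satisfy all triples. Hence $z-t^2\ge2$ on $\mathcal P$. For a yes-instance, there is $\hat h\in\mathcal P\cap\{0,1\}^\mu$, and it satisfies $z=t^2$.

*Fitting the parabola to the dual ball.* The dual norm $\varphi^*$ is semialgebraic and not polyhedral. By (F4), it is $C^3$ with non-zero Hessian near some algebraic point $e_2$ with $\varphi^*(e_2)=1$. Homogeneity gives $\nabla^2\varphi^*(e_2)e_2=0$. We can therefore choose an algebraic $e_1$ with
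$$
\langle\nabla\varphi^*(e_2),e_1\rangle=0,\qquad e_1^\top\nabla^2\varphi^*(e_2)e_1=2.
$$
Define the affine map
$$
U(h)=\big(1+\varepsilon^2(1-z(h))\big)e_2+\varepsilon\,t(h)\,e_1 .
$$
On the cube, Taylor's formula gives $\varphi^*(U)=1+\varepsilon^2(1+t^2-z)+O(2^{O(n)}\varepsilon^3)$. Take $\varepsilon=2^{-c_2n}$ with $c_2$ a large integer constant. Then
$$
\varphi^*(U)\le1-\varepsilon^2/2\ \text{ on }\mathcal P\ \text{ for no-instances},\qquad \varphi^*(U(\hat h))>1\ \text{ for yes-instances}. \tag{8.9}
$$

*The input.* Use $\lambda=1$ and disjoint groups $x\in\mathbb R^d$ and $W=(w_1,\dots,w_{G'})\in(\mathbb R^d)^{G'}$. Let $S$ be the set of groups in $W$, and put $R_1(W)=\sum_g\varphi(w_g)$.

Let every block of $W^*$ equal a fixed non-zero rational point near which $\varphi$ is $C^2$. Apply Lemma 8.5 at the point $(0,W^*)$ with
$$
Z(h)=\big(U(h),\ Eh-b-\nabla R_1(W^*)\big).
$$

*No-instances.* By Lemma 8.5(1) and convexity,
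$$
F_\iota(0,W)-F_\iota(0,W^*)\ge\max_{h\in[0,1]^\mu}\langle h-h^\circ,E^\top(W-W^*)\rangle\ge\tfrac19\|E^\top(W-W^*)\|_1 .
$$
The right side is at least $2^{-n^{O(1)}}\|W-W^*\|$, since $E^\top$ is an injective integer matrix. So for $\iota'$ within $\delta$ of $\iota$, the function $F_{\iota'}(0,\cdot)$ has minimisers, and all of them lie at negligible distance from $W^*$. Their blocks are therefore non-zero.

Let $W$ be such a minimiser, and take $q$ as in (O1) with $\psi=\varphi$. Then $(q,-\nabla R_1(W))\in\partial\Lambda_{\iota'}(0,W)$. By Lemma 8.5(2), there is $h\in[0,1]^\mu$ for which $q-U(h)$ and $Eh-b$ are negligible. By (F3), $h$ lies at negligible distance from $\mathcal P$. Now (8.9) gives $\varphi^*(q)<1$. By (O1), $\mathsf{stsp}(\iota)\ge\delta$ and $\Xi(\iota)=\{S\}$.

*Yes-instances.* Lemma 8.5(3) gives inputs $\iota'$ arbitrarily close to $\iota$ whose loss term has gradient $(U(\hat h),-\nabla R_1(W^*))$ at $(0,W^*)$. Then $W^*$ minimises $F_{\iota'}(0,\cdot)$. But $(0,W^*)$ does not minimise $F_{\iota'}$, because $\varphi^*(U(\hat h))>1$. By (O2), $S\notin\Xi(\iota')$. Lemma 8.4 completes the proof. ∎
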